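# Balancing for Almost Every Solution: An Iterated Logarithm in a Gaussian Model of Exponential Ill-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauer showed that fast balancing satisfies an oracle inequality without a logarithmic factor when the error is averaged over a Gaussian random solution. We ask whether the average can be replaced by almost every single solution. We use a Gaussian model in which the $k$-th spectral block has dimension $d_k$, signal of size $\eta e^{-\gamma k}$ and propagated noise of size $\delta e^{\lambda k}$.

For constant $d_k=d$ an averaged inequality still holds. However, for almost every solution, every method loses a factor of order $\sqrt{\log\log(1/\delta)}$ in mean squared error along a sequence of noise levels. We determine the sharp constant. Fast balancing with fixed look-ahead loses a power of $\log(1/\delta)$, and we find the critical look-ahead above which it has the optimal order. The loss can be avoided if $d_k$ grows at least like $(\log k)^{1/3}$, and for regularly growing $d_k$ this threshold is sharp.

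AMS classification: 47A52, 65J22, 62G05, 60F15

## 1 Introduction

Let $A:\mathcal X\to\mathcal Y$ be a compact injective operator between separable real Hilbert spaces. We want to recover $x$ from
$$y^\delta=Ax+\xi,$$
where $\xi$ is Gaussian noise. A sequence of cut-off points divides the singular vectors into blocks, which span orthogonal subspaces $\mathcal X_1,\mathcal X_2,\dots$ of dimensions $d_1,d_2,\dots$. Write $\theta_k$ for the component of $x$ in $\mathcal X_k$, and $z_k$ for the result of inverting $A$ on the $k$-th block of the data. The spectral cut-off solutions are
$$x_n^\delta=z_1+\dots+z_n .$$

Bauer [Bau10a] chooses $n$ by a sequential version of the Lepskij principle [Lep90], called fast balancing. For a Gaussian random $x$ he obtains
$$\mathbb E\|x^\delta_{n_{fb}}-x\|^2\le C\min_n\mathbb E\|x_n^\delta-x\|^2, \tag{1}$$
with expectations taken over both $x$ and $\xi$. This is offered as the reason why the logarithmic factor of the worst-case theory is not seen in practice. As in [BR08], the argument needs geometric behavior of the block variances and a fixed lower bound on the block dimensions. We therefore study the model
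$$z_k=\theta_k+\sigma_k\zeta_k,\qquad \theta_k=a_kg_k,\qquad \sigma_k=\delta e^{\lambda k},\qquad a_k=\eta e^{-\gamma k}, \tag{2}$$
where $\lambda,\gamma,\eta>0$ and all $g_k,\zeta_k\sim\mathcal N(0,d_k^{-1}I_{\mathcal X_k})$ are independent.

Up to bounded factors in the variances and a renaming of the exponents, the polynomial model of [Bau10a] is the case of geometrically growing $d_k$. Constant $d_k=d$ describes exponentially ill-posed problems. For example, harmonic continuation of mean-zero functions from the circle of radius $e^{-\lambda}$ to the unit circle, under white noise, has $d=2$.

In an application the solution is drawn once and then stays fixed. This leads to three questions about (1):

- Can it be improved to an oracle inequality for almost every single $x$?
- If not, what is the least loss, and how large must the blocks be to avoid it?
- How far must fast balancing look ahead?

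Let $Q(x,\delta)$ be the mean squared error of a method at a fixed $x$, divided by that of the best cut-off for this $x$. Our main result says that for $d_k=d$, every method satisfies
$$\limsup_{\delta\to0}\frac{Q(x,\delta)}{\sqrt{\log\log(1/\delta)}}\ \ge\ \frac{4\lambda(1-e^{-2\lambda})\sqrt{2\gamma}}{(\lambda+\gamma)\,d^{3/2}}\qquad\text{for almost every }x. \tag{3}$$
The method may know all parameters of (2), and it need not be a cut-off. The Lepskij principle, tuned with these parameters, comes arbitrarily close to the constant.

The bound extends to regularly growing $d_k=o((\log k)^{1/3})$, and the loss can be avoided once $d_k\ge c(\log k)^{1/3}$. In particular it does not apply to the polynomial model. There we show that Bauer's rule, with known noise behavior and a large enough threshold, does satisfy an oracle inequality for almost every $x$.

Section 2 defines the rules and reviews earlier work. Section 3 proves (3) and its sharpness. Section 4 treats the look-ahead.

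## 2 Balancing Principles

We write $\mathbb P_x,\mathbb E_x$ when $x$ is fixed and $\mathbb P,\mathbb E$ for the joint law. "Almost every $x$" refers to the prior in (2). Put
$$\mu=\lambda+\gamma,\qquad \beta=1-e^{-2\lambda}.$$
Positive constants $c,C$ never depend on $\delta$ or $x$. The constants $c_x,C_x$ may depend on $x$.

**Definition 2.1 (Noise Behavior and Oracle).** Let
$$B_n=\sum_{k>n}\|\theta_k\|^2,\qquad S_n=\sum_{k\le n}\sigma_k^2\|\zeta_k\|^2,\qquad \varrho(n)^2=\mathbb E_xS_n=\frac{1-e^{-2\lambda n}}{\beta}\,\sigma_n^2 .$$
Then $\|x_n^\delta-x\|^2=B_n+S_n$. The oracle error is
$$R=R(x,\delta)=\min_{n\ge1}\big(B_n+\varrho(n)^2\big),$$
and $n_{opt}$ is the smallest minimizer.

Minimality gives
$$\sum_{m<k\le l}\|\theta_k\|^2\le\varrho(l)^2\qquad\text{for } n_{opt}\le m<l. \tag{4}$$

**Definition 2.2 (Loss Factor).** A *method* assigns to each $\delta$ a measurable function $\hat x^\delta$ of the data with values in $\mathcal X$. Its loss factor is
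$$Q(x,\delta)=\mathbb E_x\|\hat x^\delta-x\|^2/R(x,\delta).$$
A method may also use a random variable that is independent of the data and whose law does not involve $x$. This covers the difference of two measurements used in [Bau10a].

**Definition 2.3 (Lepskij Balancing).** Given $N$ and $\kappa$, let
$$n_*=\min\{n\le N:\ \|x_l^\delta-x_n^\delta\|\le\kappa\varrho(l)\text{ for all }n<l\le N\}.$$

**Definition 2.4 (Fast Balancing).** Given look-aheads $K_n\ge1$ and thresholds $\kappa_j$, call $n$ *accepted* if
$$\|x_{n+j}^\delta-x_n^\delta\|\le\kappa_j\varrho(n+j)\qquad\text{for }1\le j\le K_n .$$
Let $n_{fb}$ be the first accepted index. Bauer's rule has constant $K_n=K$ and constant $\kappa_j=4\tau$.

**Remark 2.5.** The closest earlier results are the following.

- For polynomially ill-posed problems the logarithm can be avoided even for deterministic $x$ [CGPT02], also by Lepskij-type rules [SW15, LW23]. The last two papers use thresholds depending on both compared indices, as we do in Definition 2.4.
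- For exponentially ill-posed problems with exponentially smooth solutions, a logarithmic loss is unavoidable in the minimax sense [Tsy00]; see also [CGLT04, LW23]. Such bounds leave open whether the bad solutions form a null set.
- Lower bounds for sequential rules with deterministic $x$ are proved in [BHR18]. Gaps in the solution are named as the danger for fast balancing in [Bau10b]. In [Jah22], balancing with a fixed threshold is shown to fail at $x=0$ for an exponentially ill-posed problem.
- Cox [Cox93] and Freedman [Fre99] showed that the coverage of Bayesian credible sets, which is correct on average, can fail along subsequences for almost every parameter. In [KPP18], a noise condition for heuristic rules is shown to hold almost surely for mildly ill-posed problems and to fail for severely ill-posed ones.

Our lower bound uses the two-point idea of [Lep90, BL96]. The new step is to show that almost every solution meets the bad one of two such configurations infinitely often, and to find how extreme these configurations can be.

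## 3 Analysis of a Single Solution

### 3.1 Gaussian Estimates

Let $\Phi$ be the standard normal distribution function.

**Lemma 3.1.**

(a) For $s>0$ we have $\mathbb P(\|g_k\|\le s)\le(2s)^{d_k}$. If $s\le1$ and $v\in\mathcal X_k$ has $\|v\|\le1$, then $\mathbb P(\|g_k-v\|\le s)\ge(s/10)^{d_k}$.

(b) Let $W$ be a centered Gaussian vector, $w^2=\mathbb E\|W\|^2$, and let $\nu$ be the largest eigenvalue of its covariance. For $y>0$,
$$\mathbb P(\|W\|>yw)\le\sqrt2e^{-y^2/4},\qquad \mathbb P(\|W\|>w+y)\le e^{-y^2/(2\nu)}.$$

(c) Let $\Delta(x,x')^2=\sum_kd_k\|\theta_k-\theta_k'\|^2/\sigma_k^2$ be finite. For every possibly randomized event $F$ determined by the data,
$$\Phi\big(\Phi^{-1}(\mathbb P_x(F))-\Delta(x,x')\big)\le\mathbb P_{x'}(F)\le\Phi\big(\Phi^{-1}(\mathbb P_x(F))+\Delta(x,x')\big).$$

*Proof.* The first inequalities of (a) and (b) follow from [BR08, Lemma 6.1]. The second inequality of (b) is Gaussian concentration [BLM13, Theorem 5.6].

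The ball in the second part of (a) contains a cube of side $2s/\sqrt{d_k}$. On this cube the density is at least $(d_k/2\pi)^{d_k/2}e^{-2d_k}$, and $2e^{-2}/\sqrt{2\pi}>1/10$.

Part (c) is the Neyman–Pearson lemma, since the log-likelihood ratio is Gaussian with variance $\Delta(x,x')^2$. $\Box$

By (b) and the Borel–Cantelli lemma, almost every $x$ satisfies
$$\|g_k\|\le\log k\qquad\text{for all large }k. \tag{5}$$

**Definition 3.2 (Regular Sequences).** A positive sequence $(D_k)$ is *regular* if it is nondecreasing, $D_{2k}/D_k\to1$, and $D_k^3=O(\log k)$. For such a sequence put
$$u_n=\frac\lambda\mu\sqrt{\frac{2\gamma\log n}{D_n}},\qquad \Psi_n=\frac{4\beta u_n}{D_n}=\frac{4\beta\lambda\sqrt{2\gamma}}{\mu}\sqrt{\frac{\log n}{D_n^3}},\qquad \Psi(\delta)=\Psi_{\lceil\log(1/\delta)\rceil}.$$

Constant sequences are regular. Regularity implies $D_m\sim D_n$ whenever $m\asymp n$, so $\Psi_n\sim\Psi(\delta)$ whenever $n\asymp\log(1/\delta)$. It also implies
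$$c(\log n)^{1/3}\le u_n\le C\sqrt{\log n},\qquad D_nu_n\log\log n=o(\log n). \tag{6}$$
The choice of $u_n$ comes from the following sum over integers $i$. If $h=\alpha u_n$ with fixed $\alpha>0$, then
$$D_n\sum_{-h/\lambda\le i\le h/\gamma}(h-\gamma i)=D_n\Big(\frac{\mu^2h^2}{2\gamma\lambda^2}+O(h)\Big)=(\alpha^2+o(1))\log n. \tag{7}$$
Informally, a gap in $x$ that lowers the oracle error by the factor $e^{-2\alpha u_n}$ has probability about $n^{-\alpha^2}$. Such gaps recur infinitely often for $\alpha<1$, but not for $\alpha>1$.

### 3.2 The Lower Bound

In this subsection $D_k=d_k$ is regular and $d_k^3/\log k\to0$, so that $\Psi_n\to\infty$. Fix a method and $\epsilon\in(0,1/2)$. For large $n$ define
$$h=(1-\epsilon)u_n,\qquad b=\frac{2\sqrt h}{1+2\epsilon},\qquad t=\frac{b}{\sqrt{d_n}} .$$
Then
$$\beta t^2=\frac{1-\epsilon}{(1+2\epsilon)^2}\Psi_n\to\infty. \tag{8}$$
Choose the noise level $\delta_n$ so that $a_n=t\sigma_n$. It satisfies $\log(1/\delta_n)\sim\mu n$. At this noise level put
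$$r=\sigma_ne^{-h},\qquad J=\{k:-h/\lambda\le k-n\le2h/\gamma\}=\{p+1,\dots,q\}.$$
Note that $|J|=O(h)$ and $\sigma_p<r\le\sigma_{p+1}$.

Fix a unit vector $v\in\mathcal X_n$. Given the first $p$ components of a solution, define
$$x^0=\theta_1+\dots+\theta_p,\qquad x^1=x^0+a_nv,$$
and denote the components of $x^j$ by $\theta_k^j$.

**Lemma 3.3.** For all large $n$ there is a measurable choice $j=j(\theta_1,\dots,\theta_p)\in\{0,1\}$ with the following property. Every $x$ with these first $p$ components and
$$\|\theta_k-\theta_k^j\|\le r\quad(k\in J),\qquad B_q\le r^2 \tag{9}$$
satisfies $Q(x,\delta_n)\ge(1-\epsilon)^3\beta t^2$.

*Proof.* Let $F=\{\langle\hat x^{\delta_n},v\rangle\ge\epsilon a_n\}$. Choose $j=1$ if $\mathbb P_{x^1}(F)\le\Phi(-\epsilon b)$, and $j=0$ otherwise. This choice is measurable by Fubini's theorem. All estimates below are uniform in $x$ subject to (9).

We have $\Delta(x^0,x^1)=b$. By regularity $d_k/\sigma_k^2$ is eventually decreasing, so (9) gives
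$$\Delta(x,x^j)^2\le d_q\sum_{k\in J}\frac{r^2}{\sigma_k^2}+\frac{d_nr^2}{\sigma_n^2}\le\frac{d_q}{\beta}+d_n\le\frac{Cb^2}{t^2}=o(b^2).$$

*Case $j=1$.* Lemma 3.1(c) gives $\mathbb P_x(F)\le\Phi(-\epsilon b+o(b))\to0$. Outside $F$ we have $\|\hat x^{\delta_n}-x\|\ge(1-\epsilon)a_n-r$. Cutting off at $n$ shows
$$R\le\sigma_n^2/\beta+(|J|+1)r^2=(1+o(1))\sigma_n^2/\beta .$$
Hence $Q\ge(1-o(1))(1-\epsilon)^2\beta t^2$.

*Case $j=0$.* Now $\Delta(x,x^1)\le(1+o(1))b$, and Lemma 3.1(c) gives
$$\mathbb P_x(F)\ge\Phi\big(-(1+\epsilon+o(1))b\big)=\exp\Big(-2h\,\frac{(1+\epsilon)^2+o(1)}{(1+2\epsilon)^2}\Big)\ge e^{-2h+ch}$$
with $c=c(\epsilon)>0$. On $F$ we have $\|\hat x^{\delta_n}-x\|\ge\epsilon a_n-r\ge\sigma_n$. Cutting off at $p$ shows
$$R\le(1/\beta+|J|+1)r^2\le Ch\,\sigma_n^2e^{-2h}.$$
Hence $Q\ge e^{ch}/(Ch)$. For large $n$ this exceeds $4h\ge\beta t^2$. $\Box$

**Theorem 3.4.** In the model (2), let $D_k=d_k$ be regular with $d_k^3/\log k\to0$. Then every method satisfies
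$$\limsup_{\delta\to0}\frac{Q(x,\delta)}{\Psi(\delta)}\ge1\qquad\text{for almost every }x.$$
For constant $d_k=d$ this is (3).

*Proof.* Let $G_n$ be the event that the first condition in (9) holds, with $j$ from Lemma 3.3. It depends only on $g_1,\dots,g_q$.

Given $g_1,\dots,g_p$, the event asks each $g_k$ with $k\in J$ to lie within distance $r/a_k$ of a prescribed point of norm at most one. Since $t\ge1$,
$$\min\{1,r/a_{n+i}\}\ge t^{-1}e^{-(h-\gamma i)_+}.$$
Lemma 3.1(a), together with (6) and (7), yields
$$-\log\mathbb P(G_n\mid g_1,\dots,g_p)\le d_q\Big(\sum_{-h/\lambda\le i\le h/\gamma}(h-\gamma i)+|J|\log(10t)\Big)=\big((1-\epsilon)^2+o(1)\big)\log n .$$
For large $n$ the conditional probability is therefore at least $n^{-1+\epsilon}$.

Take $n_i=\lceil i^{1+\epsilon}\rceil$. The corresponding windows $J$ have length $O(\sqrt{\log i})$, so they are eventually disjoint. Let $\mathcal F_i$ be generated by the $g_k$ up to the end of the $i$-th window. For large $i$,
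$$G_{n_i}\in\mathcal F_i,\qquad \mathbb P(G_{n_i}\mid\mathcal F_{i-1})\ge n_i^{-1+\epsilon},$$
and $\sum_in_i^{-1+\epsilon}=\infty$. By Lévy's extension of the Borel–Cantelli lemma [Wil91, §12.15], adapted events whose conditional probabilities have an infinite sum occur infinitely often almost surely. So almost every $x$ lies in infinitely many $G_{n_i}$.

The second condition in (9) holds for all large $n$ if $x$ satisfies (5). Indeed $a_{q+1}\le tre^{-h}$, and by (6)
$$B_q\le Ct^2r^2e^{-2h}\log^2n=o(r^2).$$
Lemma 3.3 and (8) now give $\limsup Q/\Psi\ge(1-\epsilon)^4/(1+2\epsilon)^2$ almost surely. Let $\epsilon\to0$ along a sequence. $\Box$

Under these assumptions no method has an oracle inequality on a set of positive prior probability, even if the constant may depend on $x$.

### 3.3 Attaining the Bound

Now let $(d_k)$ be arbitrary, and let $(D_k)$ be any regular sequence with $D_k\le d_k$. For small $\delta$ define
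$$N=N(\delta)=\max\{k:\sigma_k\le a_k\log k\}.$$
Then $N\sim\mu^{-1}\log(1/\delta)$, and
$$a_N\le e^\mu\sigma_N,\qquad \frac{a_k}{\sigma_k}\ge\frac{e^{\mu(N-k)}}{\log N}\quad\text{for all }k. \tag{10}$$

**Lemma 3.5.** Let $\epsilon>0$. For almost every $x$ and all sufficiently small $\delta$,
$$n_{opt}\le N\qquad\text{and}\qquad R(x,\delta)\ge\sigma_N^2e^{-2(1+\epsilon)u_N}.$$

*Proof.* By (5), $\|\theta_k\|<\sigma_k$ for all $k>N$ once $\delta$ is small. So $B_n+\varrho(n)^2$ increases for $n\ge N$, which proves the first claim.

Put $h=(1+\epsilon)u_N$ and $r=\sigma_Ne^{-h}$, and suppose $R<r^2$. Then $\sigma_{n_{opt}}<r$. Every $k\ge N-h/\lambda$ therefore exceeds $n_{opt}$ and satisfies $\|\theta_k\|<r$. By (10), the event
$$E_N=\big\{\|g_{N+i}\|\le e^{-(h-\gamma i)}\log N\ \text{ for }-h/\lambda\le i\le h/\gamma\big\}$$
occurs. This event depends on $\delta$ only through the integer $N$.

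All blocks involved have dimension at least $D'=D_{\lceil N/2\rceil}\sim D_N$. For these blocks Lemma 3.1(a) gives $\mathbb P(\|g_k\|\le s)\le(2s)^{D'}$ for every $s>0$. By (6) and (7),
$$\mathbb P(E_N)\le N^{-(1+\epsilon)^2+o(1)}.$$
This is summable in $N$, so almost surely only finitely many $E_N$ occur. $\Box$

The next lemma is the usual Lepskij argument, with the constant in the exponent kept exact. Let
$$m_l=\varrho(l)^2\big/\max_{k\le l}(\sigma_k^2/d_k)\ \ge1 .$$

**Lemma 3.6.** If $\kappa\ge3$ and $n_{opt}\le N$, then
$$\mathbb E_x\|x_{n_*}^\delta-x\|^2\le(\kappa+1)^2R+\kappa^2\sum_{l\le N}\varrho(l)^2e^{-m_l(\kappa-2)^2/2}.$$

*Proof.* If $n_*\le n_{opt}$, then $\|x^\delta_{n_*}-x^\delta_{n_{opt}}\|\le\kappa\varrho(n_{opt})$.

If $n_*>n_{opt}$, some $l\in[n_*,N]$ satisfies $\|x_l^\delta-x_{n_*-1}^\delta\|>\kappa\varrho(l)$. By (4) this forces $\sqrt{S_l}>(\kappa-1)\varrho(l)$. Moreover the squared error is at most $B_{n_{opt}}+S_l$.

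In both cases
$$\|x_{n_*}^\delta-x\|^2\le\big(\kappa\varrho(n_{opt})+\|x^\delta_{n_{opt}}-x\|\big)^2+\sum_{l\le N}S_l\mathbf 1\{\sqrt{S_l}>(\kappa-1)\varrho(l)\}.$$
By Minkowski's inequality the first term has expectation at most $(\kappa+1)^2R$.

For $X=\sqrt{S_l}/\varrho(l)$, Lemma 3.1(b) gives $\mathbb P_x(X>1+y)\le e^{-m_ly^2/2}$. Since $\kappa-2\ge1$,
$$\mathbb E_xX^2\mathbf 1\{X>\kappa-1\}\le(\kappa-1)^2e^{-m_l(\kappa-2)^2/2}+\int_{\kappa-2}^\infty4ye^{-m_ly^2/2}\,dy\le\kappa^2e^{-m_l(\kappa-2)^2/2}.\qquad\Box$$

**Theorem 3.7.** In the model (2), let $D_k\le d_k$ be regular and $\epsilon>0$. Lepskij balancing with $N=N(\delta)$ and $\kappa=3+(1+\epsilon)\sqrt{\Psi_N}$ satisfies
$$Q(x,\delta)\le(\kappa+1)^2+o(1)\qquad(\delta\to0)$$
for almost every $x$. In particular:

(a) Under the assumptions of Theorem 3.4, $\limsup Q/\Psi\le(1+\epsilon)^2$ almost surely. The constant in Theorem 3.4 is sharp.

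(b) If $\liminf d_k^3/\log k>0$, the choice $D_k=c(\log(k+1))^{1/3}$ with small $c$ gives $\limsup Q\le C$ almost surely.

*Proof.* By Lemma 3.5 we may apply Lemma 3.6 for small $\delta$. It remains to show that the last term there is $o(R)$.

Let $N/2\le l\le N$. Separating $k<N/4$ from $k\ge N/4$ gives
$$\max_{k\le l}\frac{\sigma_k^2}{d_k}\le\sigma_l^2\max\big\{e^{-\lambda N/2},\,1/D_{\lceil N/4\rceil}\big\}.$$
Hence $m_l\ge(1-o(1))D_N/\beta$ uniformly in these $l$, and
$$m_l(\kappa-2)^2/2\ge2\big((1+\epsilon)^2-o(1)\big)u_N .$$
We also have $\sum_{l\le N}\varrho(l)^2\le C\sigma_N^2$, $\sum_{l<N/2}\varrho(l)^2\le C\sigma_N^2e^{-\lambda N}$ and $\kappa^2\le Cu_N$. By Lemma 3.5, the last term in Lemma 3.6 divided by $R$ is at most
$$Cu_Ne^{2(1+\epsilon)u_N}\Big(e^{-2((1+\epsilon)^2-o(1))u_N}+e^{-\lambda N}\Big)\to0 .$$
In (a) we have $\Psi_N\sim\Psi(\delta)\to\infty$. In (b), $\Psi_N$ is bounded. $\Box$

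## 4 Choosing the Look-Ahead

The rule of Theorem 3.7 uses $\eta$ and $\gamma$. Fast balancing does not need them. Unless stated otherwise, we assume in this section that
$$1+4\sqrt{(\lambda+1)j}\le\kappa_j\le C\sqrt j\qquad\text{for all }j\le\sup_nK_n. \tag{11}$$
For Bauer's rule this says that $\tau$ is large enough in relation to $K$ and the growth of the noise. The proof in [Bau10a] uses a condition of the same kind.

By Lemma 3.1(b) and (11),
$$\mathbb P_x\Big(\sum_{m<k\le m+j}\sigma_k^2\|\zeta_k\|^2>(\kappa_j-1)^2\varrho(m+j)^2\Big)\le\pi_j:=\sqrt2e^{-4(\lambda+1)j}, \tag{12}$$
and $\sum_j\pi_j<1/2$. We first show that stopping late is harmless.

**Lemma 4.1.** For every $x$ and $\delta$, the index $n_{fb}$ is almost surely finite, and
$$\mathbb E_x\|x_{n_{fb}}^\delta-x\|^2\le CR+\mathbb E_xB_{n_{fb}}.$$

*Proof.* Start at $n_{opt}$. While the current index is not accepted, move forward by the smallest lag $j$ at which the test fails. If this chain ends, it ends at an accepted index, which is at least $n_{fb}$.

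By (4), a step from $m$ to $m+j$ implies the event in (12). Different steps involve disjoint blocks. So the chain begins with prescribed lags $j_1,\dots,j_s$ with probability at most $\pi_{j_1}\cdots\pi_{j_s}$, and it ends almost surely.

We have $(\mathbb E_xS_l^2)^{1/2}\le\sqrt3\varrho(l)^2\le C\sigma_l^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E_xS_{n_{fb}}\le C\sigma_{n_{opt}}^2\sum_{s\ge0}\Big(\sum_{j\ge1}e^{2\lambda j}\sqrt{\pi_j}\Big)^s\le CR,$$
because the inner sum equals $2^{1/4}\sum_je^{-2j}<1/2$. $\Box$

Part (a) of the next theorem carries the argument of [Bau10a] over to (2). Part (b) improves it for large blocks.

**Theorem 4.2.** Assume (2) and (11).

(a) If all $K_n\ge2$, or if all $d_k\ge2$, then (1) holds with $C$ independent of $\delta$ and $\eta$.

(b) If $\liminf d_k/\log k>0$, fast balancing satisfies $\sup_\delta Q(x,\delta)<\infty$ for almost every $x$.

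*Proof.* Let $n_0$ be the first index with $\sigma_{n_0}\ge a_{n_0}$.

(a) The minimum in (1) is at least $a_{n_0}^2$ and at least $\mathbb ER$. By Lemma 4.1 it suffices to show $\mathbb EB_{n_{fb}}\le Ca_{n_0}^2$.

Acceptance of $n<n_0$ implies $\|z_{n+j}\|\le C\sigma_{n+j}$ for $j\le\min\{2,K_n\}$. Under $\mathbb P$ the $z_k$ are independent, and $z_k$ has the law of $(a_k^2+\sigma_k^2)^{1/2}g_k$. Lemma 3.1(a) gives
$$\mathbb P(n_{fb}=n)\le Ce^{-2\mu(n_0-n)}.$$
By Lemma 3.1(b), every $L^p$ norm of $B_n$ is at most $C_pa_n^2$. Hölder's inequality with conjugate exponent $1<\bar p<\mu/\gamma$ yields
$$\mathbb EB_{n_{fb}}\le\mathbb EB_{n_0}+C\sum_{n<n_0}a_n^2e^{-2\mu(n_0-n)/\bar p}\le Ca_{n_0}^2 .$$

(b) By Lemma 3.1(a), (b) and the Borel–Cantelli lemma, almost every $x$ satisfies $c_x\le\|g_k\|\le C_x$ for all $k$. Then $B_n\le C_xa_n^2$ and $R\ge c_xa_{n_0}^2$. Acceptance of $n<n_0$ forces $\|\zeta_{n+1}\|\ge c_xe^{\mu(n_0-n)}-C$. Summing the tail bounds of Lemma 3.1(b) gives $\mathbb E_xB_{n_{fb}}\le C_xa_{n_0}^2$, and Lemma 4.1 applies. $\Box$

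**Remark 4.3.** Suppose the block covariances only lie between constant multiples of those in (2). Then $\varrho(n)\asymp\sigma_n$, and the first bound of Lemma 3.1(a) holds with another constant in place of $2$. The last two proofs are unchanged. So Theorem 4.2(b) also covers the polynomial model of [Bau10a].

From now on $d_k=d$ is constant, and $N=N(\delta)$ is as in Section 3.3. The critical look-ahead will be
$$K^*(n)=\sqrt{\frac{2\log n}{d\mu}}.$$
The next two lemmas describe when early stopping is negligible and when it does occur.

**Lemma 4.4.** Let $K_n=O(\sqrt{\log n})$. The following holds for almost every $x$. Fix $0<\alpha<\mu$, $c>0$ and $n_1\in\mathbb N$, and let $I_\delta\subset\{n:N-n\ge c\sqrt{\log N}\}$. Suppose that, for small $\delta$, each $n\in I_\delta$ with $n\ge n_1$ has a $k\in(n,n+K_n]$ with
$$\|\theta_k\|\ge\sigma_ke^{\alpha(N-n)}. \tag{13}$$
Then $\mathbb E_xB_{n_{fb}}\mathbf 1\{n_{fb}\in I_\delta\}=o(R)$.

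*Proof.* Almost surely no $g_k$ vanishes. By (10), condition (13) then also holds for $n<n_1$, with $k=n+1$, once $\delta$ is small.

Acceptance of $n\in I_\delta$ implies $\|z_k\|\le C(\log N)^{1/4}\sigma_k$, and hence $\|\zeta_k\|\ge\frac12e^{\alpha(N-n)}$ for small $\delta$. By Lemma 3.1(b),
$$\mathbb P_x(n_{fb}=n)\le\sqrt2\exp\big(-e^{2\alpha(N-n)}/16\big).$$
By (5), (10) and Lemma 3.5 with $D_k=d$, for small $\delta$ and all $n\le N$,
$$B_n/R\le C_x\exp\big(2\gamma(N-n)+C\sqrt{\log N}\big). \tag{14}$$
On $I_\delta$ this is at most $C_xe^{C(N-n)}$. Thus $R^{-1}\sum_{n\in I_\delta}B_n\mathbb P_x(n_{fb}=n)$ is bounded by the tail of a convergent series in $N-n$, and it tends to zero. $\Box$

**Lemma 4.5.** Let $\limsup K_n/K^*(n)<1$. For sufficiently small $\epsilon>0$,
$$L_n:=\Big\lfloor\frac{(1-2\epsilon)\log n}{d\mu K_n}-\frac{K_n}2\Big\rfloor\ge c\sqrt{\log n}\qquad\text{for large }n.$$
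Moreover, there are noise levels $\delta_n$ with $\log(1/\delta_n)\sim\mu n$ such that, for almost every $x$, fast balancing satisfies
$$Q(x,\delta_n)\ge ce^{2\gamma L_n}/\log^2n\qquad\text{for infinitely many }n.$$

*Proof.* The first claim follows from $\log n/(d\mu)=K^*(n)^2/2$. Write $K=K_n$, $L=L_n$ and $m=n+K+L$. Choose $\delta_n$ so that $\sigma_m=a_m$, and let
$$H_n=\big\{\|\theta_k\|\le\sigma_k\text{ for }n<k\le n+K,\quad\|g_{n+K+1}\|\ge1/4\big\}.$$
Since $\sigma_k/a_k=e^{-\mu(m-k)}$, Lemma 3.1(a) gives, for large $n$,
$$\mathbb P(H_n)\ge\tfrac12\,10^{-dK}e^{-d\mu(KL+K^2/2)}\ge n^{-1+\epsilon}.$$
Along $n_i=\lceil i^{1+\epsilon}\rceil$ these events are eventually independent. So almost surely infinitely many of them occur.

On $H_n$ the noise-free part of $x^\delta_{n+j}-x_n^\delta$ has norm at most $\varrho(n+j)$ for $j\le K$. By (12), $n$ is accepted with probability at least $1/2$. In that case $n_{fb}\le n$, and the squared error is at least
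$$\|\theta_{n+K+1}\|^2\ge ca_m^2e^{2\gamma L}.$$
On the other hand, (5) gives $R\le\varrho(m)^2+B_m\le Ca_m^2\log^2n$ for large $n$. $\Box$

**Theorem 4.6.** Assume (2) with $d_k=d$, and (11). For almost every $x$, fast balancing behaves as follows.

(a) If $K_n=K$ is constant, then
$$\limsup_{\delta\to0}\frac{\log Q(x,\delta)}{\log\log(1/\delta)}=\frac{2\gamma}{dK(\lambda+\gamma)}.$$

(b) If $\limsup K_n/K^*(n)<1$, then $Q(x,\delta)\ge\exp\big(c\sqrt{\log\log(1/\delta)}\big)$ along a sequence $\delta\to0$.

(c) If $\liminf K_n/K^*(n)>1$ and $K_n=O(\sqrt{\log n})$, then
$$\limsup_{\delta\to0}\frac{Q(x,\delta)}{\sqrt{\log\log(1/\delta)}}\le C.$$

*Proof.* Lemma 4.5 gives (b). Letting $\epsilon\to0$, it also gives the lower bound in (a).

*Upper bound in (a).* Fix $\epsilon>0$. By Lemma 3.1(a) and the Borel–Cantelli lemma, almost surely every large $n$ has a $k\in(n,n+K]$ with $\|g_k\|\ge n^{-(1+\epsilon)/(dK)}$. Put
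$$L=\Big\lceil\frac{(1+2\epsilon)\log N}{d\mu K}\Big\rceil,\qquad I_\delta=\{n:n\le N-L\}.$$
For large $n\in I_\delta$, (10) gives
$$\frac{\|\theta_k\|}{\sigma_k}\ge\frac{c}{\log N}\exp\Big(\frac{\epsilon\mu}{1+2\epsilon}(N-n)\Big).$$
So (13) holds with a small $\alpha$, and Lemma 4.4 applies. Outside $I_\delta$ we have $B_n\le B_{N-L}$. Lemma 4.1 and (14) now give $\log Q\le2\gamma L+o(\log N)$. Let $\epsilon\to0$.

*Proof of (c).* Choose $\alpha_0\in(0,\mu)$ with $(1-\alpha_0/\mu)\liminf K_n/K^*(n)>1$. By Lemma 3.1(a),
$$\mathbb P\big(\|g_{n+K_n-j}\|<e^{\alpha_0K_n-\mu j}\text{ for all }0\le j<K_n\big)\le\exp\Big(-\frac{d(\mu-\alpha_0)^2}{2\mu}K_n^2+O(K_n)\Big).$$
This is summable in $n$. Hence almost surely every large $n$ has a $k\in(n,n+K_n]$ with
$$\|\theta_k\|/\sigma_k\ge e^{\alpha_0K_n}\,a_{n+K_n}/\sigma_{n+K_n}.$$
Let $I_\delta=\{n:n+K_n\le N\}$. On this set $N-n\ge c\sqrt{\log N}$, as one sees by separating $n\ge N/2$ from $n<N/2$. By (10), the last display is at least $e^{\alpha_0(N-n)}/\log N$ on $I_\delta$. So Lemma 4.4 applies with $\alpha=\alpha_0/2$.

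Now suppose $n_{fb}\notin I_\delta$. If $n_{fb}\ge n_{opt}$, then $B_{n_{fb}}\le R$. Otherwise, by Lemma 3.5,
$$n_{fb}<n_{opt}\le N<n_{fb}+K_{n_{fb}},$$
so $n_{fb}$ has passed the comparison with $n_{opt}$. By (11),
$$B_{n_{fb}}\le\|x^\delta_{n_{fb}}-x\|^2\le C\sqrt{\log N}\,\varrho(n_{opt})^2+2\|x^\delta_{n_{opt}}-x\|^2 .$$
Altogether $\mathbb E_xB_{n_{fb}}\le C\sqrt{\log N}\,R$ for small $\delta$. Lemma 4.1 completes the proof. $\Box$

The lower bound in (a) holds for every constant threshold $\kappa>0$, also without (11). Indeed, on $H_n$ Lemma 3.1(a) shows that $\|z_k\|\le\kappa\sigma_k$ for all $n<k\le n+K$ with probability at least $(\min\{\kappa,1\}/10)^{dK}$. In that case $n$ is accepted, and the rest of the proof of Lemma 4.5 is unchanged.

**Corollary 4.7.** Assume (2) with $d_k=d$ and known noise behavior $\varrho$. Consider fast balancing with
$$K_n=\max\Big\{2,\Big\lceil\sqrt{2\log n/(d\lambda)}\Big\rceil\Big\},\qquad\kappa_j=1+4\sqrt{(\lambda+1)j}.$$
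This rule does not use $\eta$ or $\gamma$. For all $\eta,\gamma>0$ it satisfies (1), and for almost every $x$ its loss factor is $O(\sqrt{\log\log(1/\delta)})$. No method has a smaller order on a set of positive prior probability.

*Proof.* We have $K_n/K^*(n)\to\sqrt{\mu/\lambda}>1$. Apply Theorems 4.2(a), 4.6(c) and 3.4. $\Box$

## 5 Conclusion

Within the model (2), the three questions have the following answers.

- For large blocks, including those of the polynomial model, fast balancing under (11) has an oracle inequality for almost every solution. For blocks of constant dimension no method has one, although the averaged inequality (1) can still be achieved.
- For constant dimension the least almost sure loss is given by (3). For regular $d_k=o((\log k)^{1/3})$ it is $\Psi(\delta)$, which is unbounded. For $d_k\ge c(\log k)^{1/3}$ it is bounded.
- For constant dimension and thresholds (11), a fixed look-ahead $K$ loses $(\log(1/\delta))^{2\gamma/(dK(\lambda+\gamma))+o(1)}$ along a sequence of noise levels. The critical look-ahead for the optimal order is $\sqrt{2\log n/(d(\lambda+\gamma))}$.

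The lower bounds concern sequences of noise levels that depend on $x$, which is why they are compatible with (1). All upper bounds assume that $\varrho$ is known. The sharp constant is approached by a rule that also knows $\eta$ and $\gamma$; without them we have proved only the optimal order.
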